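# On the Locality and Optimality of Higher-Order Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tweedie's formula denoises an observation using only the score at that observation, but its output has the wrong distribution. Optimal transport repairs the distribution at the price of solving a global problem. In one dimension, higher-order scores are known to reproduce the optimal transport denoiser to every order in the noise level $\sigma$. In higher dimensions, only the terms of order $\sigma^2$ and $\sigma^4$ were known. We prove that the local expansion ends there. For every $d\ge2$, the minimax root mean square error of a local approximation to the Brenier map is $\Theta(\sqrt d\,\sigma^6)$. The lower bound allows randomization, any finite number of score derivatives and any finite window around the observation. The same barrier holds for the estimator of least distortion at perfect perceptual quality.

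We identify the missing term as a Helmholtz projection, which vanishes exactly when two Hessians commute. We also show that the barrier disappears once optimality of the coupling is given up. An explicit hierarchy of local denoisers attains Wasserstein error $O_K(\sqrt d\,\sigma^{2K+2})$ for every $K$ and $d$.

## 1 Introduction

Denoising is a basic operation in empirical Bayes, image restoration and diffusion models. If $Y=X+\sigma\xi$ has density $q$ and $\xi$ is standard Gaussian, the posterior mean is $Y+\sigma^2\nabla\log q(Y)$ (Efron, 2011). This formula needs nothing beyond the score at the observed point. However, it shrinks too much, and the law of its output differs from that of $X$. When the two laws must agree, as in the perception–distortion problem (Blau and Michaeli, 2018), the best estimator is given by optimal transport (Freirich et al., 2021; García Trillos and Sen, 2024). It then depends on the whole distribution through a Monge–Ampère equation.

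Recent work suggests that optimal transport denoisers have local formulas too. Halving Tweedie's step improves the distributional error from order $\sigma^2$ to order $\sigma^4$ (Hyvärinen, 2024; Beyler and Bach, 2025). Liang (2025a) found a second correction, valid in every dimension, which solves the Monge–Ampère equation up to $O(\sigma^6)$. For scalar signals, Liang (2025b) expanded the optimal transport map to all orders, with coefficients that are polynomials in higher-order scores. These results leave open whether the hierarchy continues beyond the second correction when $d\ge2$. We settle this question.

First, we extend the hierarchy as far as the output law is concerned. The construction is the Taylor method for the probability flow ODE (Song et al., 2021; Dockhorn et al., 2022), with time derivatives removed by the heat equation. We prove that its error per coordinate is $O(\sigma^{2K+2})$, with a constant and a noise range that do not depend on $d$ (Theorem 1).

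Our main result is that no local hierarchy can also remain optimal (Theorem 2). The probability flow itself is known to differ from optimal transport (Tanana, 2021; Lavenant and Santambrogio, 2022), but this leaves room for a different local formula. We rule out all of them and determine the exact order of the loss. We then compute the nonlocal term (Theorem 3).

**Notation.** We write $|x|$ for the Euclidean norm, $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random vector $U$, and $W_2$ for the quadratic Wasserstein distance. Constants $c,C$ are absolute unless a subscript or the text indicates otherwise.

## 2 Preliminaries

Let $X\sim p$ and $\xi\sim N(0,I_d)$ be independent. Put $Y=X+\sigma\xi$ and $t=\sigma^2/2$. Let $q_u$ be the density of $X+\sqrt{2u}\,\xi$, and let $\ell_u=\log q_u$. Then
$$\partial_u\ell_u=\Delta\ell_u+|\nabla\ell_u|^2.\tag{1}$$
For a log-density $\ell$ we write
$$s=\nabla\ell,\qquad H=\nabla^2\ell,\qquad \psi=\Delta\ell+\tfrac12|s|^2.$$
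Unless stated otherwise, $q=q_t$ and $\ell=\ell_t$. A *denoiser* $\widehat X$ is a function of $Y$ and of independent randomness.

**Optimal denoisers.** For $\theta\in\{0,2\}$, set $m(y)=y+\theta t\,s(y)$. Thus $m(Y)$ is the observation when $\theta=0$ and the posterior mean when $\theta=2$. Let $T^\star_\theta$ be $m$ followed by the Brenier map from the law of $m(Y)$ to $p$.

The map $T^\star_0$ is the optimal transport from $q$ to $p$. The map $T_2^\star$ has the least mean squared error among denoisers with law $p$ (Freirich et al., 2021), because for $\theta=2$
$$\|\widehat X-X\|^2=\|m(Y)-X\|^2+\|\widehat X-m(Y)\|^2.\tag{2}$$
We define the *excess cost* of a denoiser by
$$\operatorname{Ex}(\widehat X)=\|\widehat X-m(Y)\|^2-W_2^2\big(\operatorname{Law}m(Y),\operatorname{Law}\widehat X\big)\ge0.$$
It vanishes when $\widehat X$ is the gradient of a convex function evaluated at $m(Y)$. For $\theta=2$, it is the mean squared error that could be saved without changing the output law.

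**The probability flow.** Consider the ODE
$$\frac{dZ_u}{du}=-\nabla\ell_u(Z_u),\qquad Z_t=Y.\tag{3}$$
Under the assumptions below, $Z_u\sim q_u$. Writing $Z_0=\Phi(Y)$ therefore gives a denoiser with law exactly $p$.

## 3 Locality and smoothness

We allow a local rule to inspect the score on a whole window around the observation.

**Definition 1.** A denoiser is *local* if, for some finite $R$ and $r$, it has the form
$$\widehat X=A\big(Y,\ s(Y+\cdot)|_{[-R,R]^d},\ \omega\big).$$
Here $\omega$ is independent randomness and $A$ is measurable. The maps $f\mapsto A(y,f,\cdot)$, from $C^r([-R,R]^d;\mathbb R^d)$ to $L^2$, must form an equicontinuous family indexed by $y$. The objects $R,r,A$ may depend arbitrarily on $d$ and $\sigma$, but not on $p$.

The definition covers every rule whose displacement is a continuous function of finitely many score derivatives, including all the local formulas cited above. Some stability requirement is necessary. The density $q$ is analytic, so an unrestricted rule could recover it from one window by analytic continuation.

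To obtain constants that do not grow with $d$, we measure smoothness by row sums, in the style of Dobrushin's conditions for Gibbs fields.

**Definition 2.** For $k\ge1$, let
$$M_k(\ell)=\max_i\sum_{j_2,\dots,j_k}\sup_x|\partial_i\partial_{j_2}\cdots\partial_{j_k}\ell(x)|.$$
The class $\mathcal P_{d,n}$ consists of the smooth densities $p=e^{\ell_0}$ with finite second moment such that every derivative of $\ell_0$ of order at least two is bounded, and $M_k(\ell_0)\le1$ for $2\le k\le n$. The subclass $\mathcal P^\circ_{d,n}$ also requires $M_1(\ell_0)\le1$.

The bound $1$ only fixes the unit of length. After rescaling, $\mathcal P_{d,n}$ contains any finite Gaussian mixture with a common covariance. For Gibbs fields of bounded degree whose potentials have uniformly bounded derivatives of order at least two, the rescaling does not depend on $d$. Log-concavity is not required.

## 4 Wasserstein convergence at every order

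Define an operator $\mathcal D$ on polynomials in the derivatives of $\ell$ by linearity, the Leibniz rule and
$$\mathcal D(\partial^\alpha\ell)=-\partial^\alpha\big(\Delta\ell+|\nabla\ell|^2\big)+\langle\nabla\ell,\nabla\partial^\alpha\ell\rangle,\qquad|\alpha|\ge1.$$
Set $w_1=s$ and $w_{k+1}=\mathcal Dw_k$, and let
$$T_K(y)=y+\sum_{k=1}^K\frac{t^k}{k!}\,w_k(y).$$
This denoiser is local: it uses derivatives of $\log q$ at $y$ up to order $2K-1$.

**Lemma 1.** We have $w_2=-\nabla\psi$ and
$$w_3=\nabla\big(\Delta\psi+\langle s,\nabla\psi\rangle+\operatorname{tr}H^2\big)+H\nabla\psi.$$

Thus $T_1$ is half-denoising and $T_2$ is the second-order denoiser of Liang (2025a). The field $H\nabla\psi$ is the first term that need not be a gradient.

**Theorem 1.** Let $d,K\ge1$, $p\in\mathcal P_{d,2K+1}$ and $\sigma^2\le1/2$. Then
$$W_2\big(\operatorname{Law}T_K(Y),p\big)\le\|T_K(Y)-\Phi(Y)\|\le C_K\sqrt d\,\sigma^{2K+2}.$$
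If $p\in\mathcal P^\circ_{d,2K+1}$, then also $\sup_y\|\nabla T_K(y)-I\|_{\rm op}\le C_K\sigma^2$.

Bansal et al. (2024) control Euler's method through the mean square acceleration of the exact flow, which they express in terms of the score. Our proof, in Appendix A, uses that device at every order and combines it with dimension-free bounds on the $w_k$.

The same accuracy is possible without score derivatives, if scores at higher noise levels are available. These are the scores of $Y$ with extra noise added, so learning them requires no clean data.

**Corollary 1.** Let $p\in\mathcal P_{d,2K+1}$ and $(K+1)\sigma^2\le1/2$. Solve (3) forward from $Y$, and set
$$\widehat X=\sum_{j=1}^{K+1}(-1)^{j-1}\binom{K+1}{j}Z_{jt}.$$
Then $W_2(\operatorname{Law}\widehat X,p)\le C_K\sqrt d\,\sigma^{2K+2}$.

This is a pathwise form of simulation–extrapolation (Cook and Stefanski, 1994).

## 5 Can a local denoiser be optimal?

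Theorem 1 shows that locality does not limit the order of accuracy of the output law. We now ask whether the coupling can be optimal as well. In this section the signal belongs to $\mathcal P^\circ_{d,n}$ and $t\le1/20$. Lemma 2 in the appendix gives $\|H\|_{\rm op}\le2$, so $m$ is a diffeomorphism.

### 5.1 Two illustrative examples

**Example 1 (Product signals).** If the coordinates of $X$ are independent, then (3) decouples. The matrices $\nabla\Phi$ and $\nabla m$ are diagonal, with entries in $[e^{-2t},e^{2t}]$ and $[1-4t,1+4t]$ respectively. Hence
$$\Phi=\nabla\varphi\circ m\quad\text{with}\quad\tfrac12I\preceq\nabla^2\varphi\preceq2I.$$
By Brenier's theorem, $\Phi=T^\star_\theta$. The hierarchy $T_K$ therefore approximates both optimal denoisers to every order. This includes the case $d=1$.

**Example 2 (A half-plane of stripes).** Suppose that, over a large part of the plane, $\ell(y)\approx h(y_1)$ with $h$ periodic. The fields $w_1$ and $w_2$ average to zero over a period. By Lemma 1, the average of $w_3$ is $(\operatorname{mean}(h'h''^2),0)$, which can be nonzero. So there is an average horizontal displacement of order $\sigma^6$.

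Now keep the stripes in the upper half-plane and erase them in the lower one. Away from the boundary, each window looks like a window of a product signal. A local rule that is accurate on products must shift the upper half and leave the lower half in place. The result is a shear, which is far from every gradient field.

### 5.2 The order barrier

Example 2 leads to a sharp minimax statement. We use two losses:
$$\mathcal L_{\rm map}=\|\widehat X-T^\star_\theta(Y)\|^2,\qquad \mathcal L_{\rm cost}=W_2^2(\operatorname{Law}\widehat X,p)+\operatorname{Ex}(\widehat X).$$

**Theorem 2.** For every $n\ge5$ there are $c_n,\sigma_n>0$ with the following property. For all $d\ge2$, $0<\sigma\le\sigma_n$, $\theta\in\{0,2\}$ and $\mathcal L\in\{\mathcal L_{\rm map},\mathcal L_{\rm cost}\}$,
$$c_n\,d\,\sigma^{12}\ \le\ \inf_{\widehat X\ \mathrm{local}}\ \sup_{p\in\mathcal P^\circ_{d,n}}\mathcal L\ \le\ C\,d\,\sigma^{12}.$$
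The upper bound is attained by
$$S(y)=y+t\,s(y)-\tfrac{t^2}2\nabla\psi(m(y)),$$
which has zero excess cost.

For $\theta=0$ we have $S=T_2$. Liang's second-order denoiser is therefore rate-optimal among all local approximations to the Brenier map. Further smoothness, further derivatives and larger windows do not improve the exponent.

The second loss describes a tradeoff. A local denoiser that is the gradient of a convex function has worst-case Wasserstein error at least of order $\sqrt d\,\sigma^6$. The maps $T_K$ with $K\ge3$ do better and remain strongly monotone for small $\sigma$, so they must give up the symmetry of the Jacobian. The proof of Theorem 2 is in Appendix B. It also shows that the resulting loss in mean squared error is small for the exact flow.

**Corollary 2.** For $p\in\mathcal P^\circ_{d,5}$ and $\sigma\le c$, the mean squared error of $\Phi(Y)$ exceeds the minimum over all denoisers with law $p$ by at most $Cd\sigma^{12}$.

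**Remark 1.** If the scale of smoothness is not fixed, locality costs much more. Changing units in Theorem 2 shows that, for every $\sigma>0$ and $d\ge2$, each local denoiser has $\|\widehat X-T_0^\star(Y)\|\ge c\sqrt d\,\sigma$ for some smooth signal. The trivial rule $\widehat X=Y$ already has error $W_2(q,p)\le\sqrt d\,\sigma$.

### 5.3 The missing term

Let $\Pi_p$ be the orthogonal projection of $L^2(p;\mathbb R^d)$ onto the gradient fields. Computing it amounts to solving a weighted Poisson equation on all of $\mathbb R^d$.

**Theorem 3.** Fix $p\in\mathcal P^\circ_{d,7}$, and let $H_0,\psi_0$ be computed from $\log p$. As $\sigma\to0$,
$$T^\star_\theta=T_3-\frac{(1-3\theta)\sigma^6}{48}\,(I-\Pi_p)(H_0\nabla\psi_0)+o(\sigma^6)\quad\text{in }L^2(q).$$
The correction to $T_3$ vanishes if and only if $H_0(x)$ and $\nabla^2\psi_0(x)$ commute for every $x$.

Commutation conditions of this kind also govern the optimality of the flow itself (Tanana, 2021; Lavenant and Santambrogio, 2022; Bansal et al., 2024). Theorem 3 gives the leading size of the discrepancy. It also rules out a local third coefficient even when the remainder is not required to be uniform in $p$.

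**Corollary 3.** Let $d\ge2$ and $n\ge7$. There is no continuous function $F$ of finitely many score derivatives such that
$$T^\star_\theta=T_2+\sigma^6F(s,\nabla s,\dots,\nabla^rs)+o(\sigma^6)\quad\text{in }L^2(q)$$
for each fixed $p\in\mathcal P^\circ_{d,n}$.

Both results are proved in Appendix C.

## 6 Conclusion

In one dimension, a denoiser can be local and approximate optimal transport to any order. In two or more dimensions this is possible only through the $\sigma^4$ term. Beyond it, local rules can keep improving the output law, but the optimal coupling depends on distant parts of the distribution. Our results concern Gaussian noise and exact scores. We have not studied estimation error.

**Open problem.** The price of locality is of order $\sigma^6$ for smooth signals and of order $\sigma$ without a fixed scale of smoothness. The exact exponent for log-densities of low Hölder regularity is unknown.

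# Appendix

## A Proofs for Wasserstein convergence

### A.1 Smoothness along the heat flow

**Lemma 2.** Let $p\in\mathcal P_{d,n}$ with $n\ge2$. Every spatial derivative of $\ell_u$ of order at least two is bounded on $[0,1/4]\times\mathbb R^d$. For $0\le u\le1/4$,
$$M_1(\ell_u)\le M_1(\ell_0),\qquad M_2(\ell_u)\le2,\qquad M_k(\ell_u)\le C_k\quad(3\le k\le n).$$
Moreover, $\int e^{\lambda\partial_i\ell_u}q_u\le e^{\lambda^2}$ for all $i$ and all real $\lambda$.

*Proof.* We have $\|\nabla^2\ell_0\|_{\rm op}\le M_2(\ell_0)\le1$. Since $2u\le1/2$, we may differentiate $q_u(y)=\mathbb E\exp\ell_0(y+\sqrt{2u}\,\xi)$ under the expectation. For an index tuple $I=(i_1,\dots,i_k)$, this gives
$$\partial_I\ell_u(y)=\sum_\pi\operatorname{cum}_y\big(\partial_{I_B}\ell_0(X):B\in\pi\big).\tag{4}$$
The sum runs over partitions of $\{1,\dots,k\}$, and the joint cumulants are taken under the posterior of $X$ given $X+\sqrt{2u}\,\xi=y$. The case $k=1$ gives the bound on $M_1$.

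The posterior is strongly log-concave with parameter $1/(2u)-1\ge1$. Each $\partial_{I_B}\ell_0$ is Lipschitz, so Gaussian concentration bounds its central moments uniformly in $y$ and $u$. For $k\ge2$, the one-block term in (4) is the mean of a bounded function. This proves the first assertion.

Differentiating (1) gives
$$(\partial_u-\Delta-2\nabla\ell_u\cdot\nabla)\,\partial_I\ell_u=Q_I,\qquad Q_I=\sum_{\emptyset\ne B\subsetneq\{1,\dots,k\}}\sum_j\partial_j\partial_{I_B}\ell_u\ \partial_j\partial_{I_{B^c}}\ell_u.$$
For $k\ge2$, the function $\partial_I\ell_u$ and its gradient are bounded, and the drift is Lipschitz. The Feynman–Kac formula therefore gives
$$\sup|\partial_I\ell_u|\le\sup|\partial_I\ell_0|+\int_0^u\sup|Q_I|.$$
Fix $i_1$ and sum over the remaining indices, starting with the factor that does not contain $i_1$. For $2\le k\le n$ we obtain
$$M_k(\ell_u)\le1+\int_0^u\sum_{a=1}^{k-1}\binom ka M_{a+1}(\ell_v)M_{k-a+1}(\ell_v)\,dv.$$
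For $k=2$ this yields $M_2(\ell_u)\le(1-2u)^{-1}\le2$. For $k\ge3$ the right side is affine in $M_k$, so induction and Grönwall's inequality give $M_k\le C_k$.

Finally, $q_u(y+\lambda e_i)\ge q_u(y)\exp(\lambda\partial_i\ell_u(y)-\lambda^2)$. Integrating in $y$ proves the last assertion. ∎

In particular, the velocity in (3) is globally Lipschitz, and the flow exists on $[0,1/4]$. By (1), $q_u(Z_u)\det\nabla Z_u$ is constant in $u$. Hence $Z_u\sim q_u$.

### A.2 Dimension-free bounds on the coefficients

A *connected monomial* is a tensor contraction described by a connected multigraph, with loops allowed and at least one free half-edge. A vertex of degree $k$ carries $\nabla^k\ell$. Edges are summed indices, and free half-edges are free indices.

Differentiation adds a free half-edge to one vertex. Also,
$$\mathcal D\partial_I\ell=-\Delta\partial_I\ell-\langle\nabla\ell,\nabla\partial_I\ell\rangle-Q_I.$$
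Thus $\mathcal D$ adds a loop, attaches a leaf, or splits a vertex into two adjacent vertices. Each operation preserves connectedness. It follows that $w_k$ is a linear combination of connected monomials with degrees at most $2k-1$, whose graphs and coefficients do not depend on $d$.

**Lemma 3.** Let $P$ be a connected monomial with degrees at most $n$, evaluated at $\ell_u$ with $u\le1/4$. The following bounds hold with constants depending only on the graph.

1. If $p\in\mathcal P^\circ_{d,n}$ and one free index is fixed, the sum of $\sup|P|$ over all other free indices is at most $C$.
2. If $p\in\mathcal P_{d,n}$ and $P$ has one free index, then $\|P_i\|_{L^2(q_u)}\le C$ for each $i$.

*Proof.* Bound each factor by its supremum. Order the vertices so that the first carries the fixed index and each later one is adjacent to an earlier one. Remove them in reverse order. At each vertex, sum over the indices that are not fixed and do not occur at an earlier vertex. At least one index of that vertex is not summed, so a vertex of degree $k$ contributes at most $M_k(\ell_u)$. Lemma 2 proves part 1.

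For part 2, suppose there are $a$ vertices of degree one. By Minkowski's and Hölder's inequalities, their suprema can be replaced by $\max_j\|\partial_j\ell_u\|_{L^{2a}(q_u)}$. This is at most $C_a$ by the exponential moment bound in Lemma 2. ∎

For a matrix-valued monomial, part 1 bounds both the row sums and the column sums, and hence the operator norm.

### A.3 Proofs of Lemma 1, Theorem 1 and Corollary 1

By definition, $\mathcal Ds=-\nabla\Delta\ell-2Hs+Hs=-\nabla\psi$. For any scalar polynomial $P$ in the derivatives of $\ell$,
$$\mathcal D\nabla P=\nabla\mathcal DP-H\nabla P.$$
It follows that $\mathcal D\Delta\ell=-\Delta\psi-\operatorname{tr}H^2$. Also, $\mathcal D(|s|^2/2)=-\langle s,\nabla\psi\rangle$. Substituting into $w_3=-\nabla\mathcal D\psi+H\nabla\psi$ proves Lemma 1.

By (1) and (3), $\mathcal D$ acts as $-d/du$ along the flow. Thus $(-d/du)^kZ_u=w_k[\ell_u](Z_u)$, where the bracket indicates the log-density used. Taylor's formula gives
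$$\Phi(Y)-T_K(Y)=\frac1{K!}\int_0^tu^K\,w_{K+1}[\ell_u](Z_u)\,du.$$
Since $Z_u\sim q_u$, Lemma 3 gives $\|w_{K+1}[\ell_u](Z_u)\|\le C_K\sqrt d$. This proves the error bound in Theorem 1. The Jacobian bound follows by applying Lemma 3 to each $\nabla w_k$.

In Corollary 1, $Z_0-\widehat X$ is a finite difference of order $K+1$:
$$Z_0-\widehat X=\int_{[0,t]^{K+1}}w_{K+1}[\ell_u](Z_u)\Big|_{u=u_1+\dots+u_{K+1}}du_1\cdots du_{K+1}.$$
The same estimate applies because $(K+1)t\le1/4$. ∎

## B Proofs for the order barrier

### B.1 The upper bound and Corollary 2

The rule $S$ is local with $R=1$ and $r=2$. To define it on an arbitrary window $f$, clip the evaluation point $\theta tf(0)$ to $[-1,1]^d$. Clipping has no effect on our class.

Write $S=G\circ m$, where
$$G(z)=z+(1-\theta)t\,s(m^{-1}(z))-\tfrac{t^2}2\nabla\psi(z).$$
The Jacobian of $s\circ m^{-1}$ is $H(I+\theta tH)^{-1}$, evaluated at $m^{-1}(z)$, and is symmetric. Hence $G=\nabla\varphi$ for some $\varphi$. Lemma 3 gives $\|\nabla^2\varphi-I\|_{\rm op}\le Ct$. For small $t$, we therefore have $\frac12I\preceq\nabla^2\varphi\preceq2I$, and $\operatorname{Ex}(S(Y))=0$.

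The row sums of $\nabla^2\psi$ are bounded, so every coordinate of $S-T_2$ is at most $Ct^3$ in absolute value. By Theorem 1,
$$W_2(\operatorname{Law}S(Y),p)\le\|S(Y)-\Phi(Y)\|\le C\sqrt d\,t^3.$$
This bounds $\mathcal L_{\rm cost}$. Lemma 5, applied with $U=m(Y)$ and $W=T^\star_\theta(Y)$, gives
$$\|T^\star_\theta(Y)-S(Y)\|\le2W_2(\operatorname{Law}S(Y),p),$$
which bounds $\mathcal L_{\rm map}$.

Let $B$ be the function in (8) for this $\varphi$. Since $\Phi(Y)$ and $T^\star_\theta(Y)$ have the same law,
$$\operatorname{Ex}(\Phi(Y))=2\mathbb EB(U,\Phi(Y))-2\mathbb EB(U,T^\star_\theta(Y))\le2\|\Phi(Y)-S(Y)\|^2\le Cdt^6.$$
Taking $\theta=2$ and using (2) proves Corollary 2. ∎

### B.2 The hard signals

The classes decrease with $n$, so we may assume $n\ge7$. For $0<\kappa\le1$ and $\Lambda\ge1/\kappa$, put
$$h(x)=\sin\kappa x+\tfrac12\sin2\kappa x,\qquad\chi(x)=\frac1{1+e^{-\kappa x}},\qquad\rho(x)=\frac1{\pi\Lambda\cosh(x/\Lambda)}.$$
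Let $a=\int\rho e^h$. Define three probability densities on the plane:
$$p^+(x)=\frac2a\,\rho(x_1)e^{h(x_1)}\rho(x_2)\chi(x_2),\qquad p^-(x)=2\rho(x_1)\rho(x_2)\chi(-x_2),$$
$$p^0(x)=\frac{p^+(x)+p^-(x)}2=\rho(x_1)\rho(x_2)\Big[\frac{e^{h(x_1)}}a\chi(x_2)+\chi(-x_2)\Big].$$

The bracket lies between two positive absolute constants. Hence every derivative of order $k\ge1$ of each of the three log-densities is bounded by $C_k\kappa^k$. Fix $\kappa=\kappa(n)$ so that all three densities lie in $\mathcal P^\circ_{2,n}$ for every $\Lambda\ge1/\kappa$.

Let $q^+,q^-,q^0$ be their noisy versions. By (4), each derivative of positive order of their logarithms is bounded uniformly in $\Lambda$. Define the periodic function
$$h_t(x)=\log\mathbb E\,e^{h(x+\sigma\xi_1)}.$$

**Lemma 4.** Fix $0\le\sigma\le1$ and a multi-index $\alpha\ne0$, and let $\Lambda\to\infty$.

1. Uniformly on $\{y_2\ge\sqrt\Lambda/2\}$, both $\partial^\alpha\log q^0$ and $\partial^\alpha\log q^+$ equal $\partial^\alpha[h_t(y_1)]+o(1)$.
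2. Uniformly on $\{y_2\le-\sqrt\Lambda/2\}$, both $\partial^\alpha\log q^0$ and $\partial^\alpha\log q^-$ are $o(1)$.

*Proof.* For any multi-index $\beta$, including zero,
$$\frac{\partial^\beta q^0(y)}{\rho(y_1)\rho(y_2)}=\mathbb E\,\frac{\partial^\beta p^0(y+\sigma\xi)}{\rho(y_1)\rho(y_2)}.$$
We have $|\log\rho(x+z)-\log\rho(x)|\le|z|/\Lambda$ and $|\rho^{(k)}|\le C_k\Lambda^{-k}\rho$. The integrand is therefore bounded by $C_\beta e^{|\xi_1|+|\xi_2|}$.

For fixed $\xi$, the integrand differs from $a^{-1}\partial^\beta e^{h(y_1+\sigma\xi_1)}$ by $o(1)$, uniformly on the upper region. By dominated convergence, the left side is $a^{-1}\partial^\beta e^{h_t(y_1)}+o(1)$ uniformly there. For $\beta=0$ this is bounded away from zero, so the claim for logarithmic derivatives follows. The other cases are identical, with $e^h/a$ replaced by $2e^h/a$, $1$ or $2$. ∎

**A divergence-free test field.** Fix $\zeta\in C_c^\infty(\mathbb R^2)$ with $\int\zeta(x,0)\,dx=1$, and set
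$$J(y)=\Lambda^{-2}(-\partial_2\zeta,\partial_1\zeta)(y/\Lambda).$$
Then $\operatorname{div}J=0$ and $\int|J|\le C$.

Compute $H\nabla\psi$ from $q^0$. This field is uniformly bounded. By Lemma 4, it approaches $(h_t''h_t'''+h_t'h_t''^2,0)$ on the upper region and zero on the lower region. The strip between them contributes $O(\Lambda^{-1/2})$ to $\int|J|$. Rescaling and averaging over periods gives
$$\lim_{\Lambda\to\infty}\int\langle H\nabla\psi,J\rangle=\operatorname{mean}(h_t'h_t''^2)\int_{x_2>0}(-\partial_2\zeta)=\operatorname{mean}(h_t'h_t''^2).\tag{5}$$
Here $h_t''h_t'''$ has mean zero because it is the derivative of a periodic function. At $t=0$, the right side is
$$\kappa^5\operatorname{mean}\big[(\cos x+\cos2x)(\sin x+2\sin2x)^2\big]=\tfrac34\kappa^5.$$
By continuity, it is at least $\kappa^5/2$ for $t\le t_0(n)$.

**Passing to dimension $d$.** Let $b=\lfloor d/2\rfloor$, and set
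$$p=(p^0)^{\otimes b},\qquad p^\varepsilon=\bigotimes_{i=1}^bp^{\varepsilon_i}\quad\text{for }\varepsilon\in\{+,-\}^b.$$
If $d$ is odd, append a factor $\rho$ to each. All these densities belong to $\mathcal P^\circ_{d,n}$, and each $p^\varepsilon$ has independent coordinates.

Draw $\varepsilon$ uniformly, then draw $X\sim p^\varepsilon$. Marginally, $X\sim p$ and $Y\sim q$. The event
$$E=\{\varepsilon_iY_{2i}\ge\sqrt\Lambda\ \text{ for all }i\le b\}$$
has probability tending to one as $\Lambda\to\infty$, because $\rho\le1/\Lambda$ and $\chi(-\sqrt\Lambda)\to0$.

Let $V$ be the vector field equal to $J/q^0$ on each planar block, and zero in a leftover coordinate. Then $\operatorname{div}(qV)=0$. On the support of $J$ we have $q^0\ge c\Lambda^{-2}$. Thus each block of $V$, and its Jacobian, is bounded by an absolute constant.

### B.3 The lower bound

Fix $d$, $\sigma$ and a local rule. Let $\eta^2$ be its worst-case loss, for either choice of $\mathcal L$. We may assume $\eta\le\sqrt d$. All $o(1)$ terms below refer to $\Lambda\to\infty$ with these objects fixed.

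**Step 1: accuracy on products forces the rule to follow $T_3$.** Run the rule at the same $Y$ with the same randomness, once using the score of $q$ and once using that of $q^\varepsilon$. Call the outputs $\widehat X$ and $\widehat X^\varepsilon$. Other objects built from $p^\varepsilon$ also carry the superscript $\varepsilon$.

Conditionally on $\varepsilon$, Example 1 gives $\|\widehat X^\varepsilon-\Phi^\varepsilon(Y)\|\le2\eta$. This is immediate for $\mathcal L_{\rm map}$, and follows from Lemma 5 for $\mathcal L_{\rm cost}$. Applying Theorem 1 and averaging over $\varepsilon$ gives
$$\|\widehat X^\varepsilon-T_3^\varepsilon(Y)\|\le2\eta+C\sqrt d\,t^4.$$

On $E$, Lemma 4 shows that the two score windows are uniformly $o(1)$ apart in $C^r$. By Arzelà–Ascoli, all windows that occur lie in one compact subset of $C^r$, independent of $\Lambda$. Equicontinuity is uniform on this set, so $\|(\widehat X-\widehat X^\varepsilon)1_E\|=o(1)$. The same reasoning applies to the local rule $T_3$. Hence
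$$\|(\widehat X-T_3(Y))1_E\|\le2\eta+C\sqrt d\,t^4+o(1).\tag{6}$$

**Step 2: a nearly optimal coupling has little circulation.** For a random vector $W$, define
$$\Gamma(W)=\mathbb E\langle W-m(Y),\nabla m(Y)V(Y)\rangle.$$
The flow $\Psi_\tau$ of $V$ preserves $q$. Put $\delta_\tau=m(\Psi_\tau(Y))-m(Y)$. The blockwise bounds give, for every real $\tau$,
$$|\delta_\tau|\le C\sqrt d\,|\tau|,\qquad|\delta_\tau-\tau\nabla m(Y)V(Y)|\le C\sqrt d\,\tau^2.$$
Since $m(Y)+\delta_\tau$ has the same law as $m(Y)$,
$$\|W-m(Y)-\delta_\tau\|^2\ge\|W-m(Y)\|^2-\operatorname{Ex}(W).$$
Suppose $\|W-m(Y)\|\le C\sqrt d$. Expanding the square gives $2\tau\Gamma(W)\le\operatorname{Ex}(W)+Cd\tau^2$. Optimizing over $\tau$ gives
$$|\Gamma(W)|\le C\sqrt{d\operatorname{Ex}(W)}.$$

Now $W_2(\operatorname{Law}m(Y),p)\le\|m(Y)-X\|\le\sigma\sqrt d$. Together with $\eta\le\sqrt d$, this shows that both $\widehat X$ and $T^\star_\theta(Y)$ are within $C\sqrt d$ of $m(Y)$ in $L^2$.

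For $\mathcal L_{\rm cost}$, apply the circulation bound to $\widehat X$. For $\mathcal L_{\rm map}$, apply it to $T^\star_\theta(Y)$, whose excess cost is zero, and then use Cauchy–Schwarz. In both cases $|\Gamma(\widehat X)|\le C\sqrt d\,\eta$.

Since $\|\widehat X-T_3(Y)\|\le C\sqrt d$, the complement of $E$ contributes at most $Cd\,\mathbb P(E^c)^{1/2}=o(1)$ to $\Gamma(\widehat X)-\Gamma(T_3(Y))$. Thus (6) gives
$$|\Gamma(T_3(Y))|\le C\sqrt d\,\eta+Cdt^4+o(1).\tag{7}$$

**Step 3: $T_3$ has circulation of order $dt^3$.** The maps $T_3$ and $m$ act separately on the blocks. On one block,
$$\nabla m\,(T_3-m)=(I+\theta tH)\Big((1-\theta)ts-\frac{t^2}2\nabla\psi+\frac{t^3}6w_3\Big).$$
By Lemma 1 and the identity $Hs=\nabla|s|^2/2$, this is a gradient plus
$$\frac{1-3\theta}6\,t^3H\nabla\psi+\frac{\theta t^4}6Hw_3.$$
Gradients integrate to zero against $J$, and $\nabla m$ is symmetric. Therefore
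$$\Gamma(T_3(Y))=b\,\frac{1-3\theta}6\,t^3\int\langle H\nabla\psi,J\rangle+O(dt^4).$$

We have $|1-3\theta|\ge1$ and $b\ge d/3$. Letting $\Lambda\to\infty$ and using (5) and (7), we obtain
$$\frac{\kappa^5}{36}\,dt^3\le C\sqrt d\,\eta+Cdt^4.$$
For $t$ below a threshold depending only on $n$, this gives $\eta\ge c\kappa^5\sqrt d\,t^3$. Theorem 2 follows. ∎

## C Proofs for the missing term

### C.1 Proof of Theorem 3

Constants in this proof may depend on $p$ and $d$. Since the score is bounded, $q/p\to1$ uniformly as $t\to0$. By (1) and Lemma 2, each derivative of $\ell_t$ of positive order converges uniformly to that of $\ell_0$.

Let $v=w_3/6+(\theta/2)\nabla^2\psi\,s$, computed from $\ell_0$. Expanding $\nabla\psi(m(y))$ and using Theorem 1 gives, in $L^2(q)$,
$$T_3=S+t^3v+o(t^3),\qquad\Phi=S+t^3v+o(t^3).$$

Fix $\delta>0$. By Lemma 6, there are a function $f\in C_c^\infty$ and a divergence-free field $j\in C_c^\infty$ with
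$$\|v-\nabla f-j/p\|_{L^2(p)}\le\delta.$$
Applying $\Pi_p$ also gives $\|\Pi_pv-\nabla f\|_{L^2(p)}\le\delta$.

Let $\Psi$ be the flow of $j/q$ at time $-t^3$. It preserves $q$, so $\Phi(\Psi(Y))\sim p$. Since $\nabla\Phi=I+O(t)$ uniformly,
$$\Phi\circ\Psi=S+t^3(v-j/p)+o(t^3).$$

With $\varphi$ as in B.1, put
$$S_f=\nabla(\varphi+t^3f)\circ m=S+t^3\nabla f+o(t^3).$$
For small $t$, Lemma 5 applies to $\varphi+t^3f$ and gives
$$\|T^\star_\theta(Y)-S_f(Y)\|\le2\|\Phi(\Psi(Y))-S_f(Y)\|\le2\delta t^3+o(t^3).$$
As $\delta$ is arbitrary,
$$T^\star_\theta=S+t^3\Pi_pv+o(t^3)=T_3-t^3(I-\Pi_p)v+o(t^3).$$

We have $\nabla^2\psi\,s=\nabla\langle\nabla\psi,s\rangle-H\nabla\psi$. By Lemma 1, $v$ therefore differs from $\frac{1-3\theta}6H_0\nabla\psi_0$ by a bounded gradient field. Since $t^3/6=\sigma^6/48$, the expansion follows.

The correction vanishes exactly when $H_0\nabla\psi_0$ has a symmetric Jacobian. That Jacobian is $\nabla^3\ell_0[\nabla\psi_0]+H_0\nabla^2\psi_0$. Its first term is always symmetric, and its second is symmetric exactly when the two factors commute. ∎

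### C.2 Proof of Corollary 3

Suppose $F$ exists. By Theorem 3, the field
$$N_p=(I-\Pi_p)(H_0\nabla\psi_0)=\frac{w_3-48F}{1-3\theta}$$
is then a fixed continuous function of finitely many derivatives of $\nabla\log p$. It vanishes identically for product signals, since both Hessians are diagonal.

Use the construction of B.2 with $\sigma=0$. The fields $N_p$ are bounded uniformly in $\Lambda$. By Lemma 4, $N_p(Y)=N_{p^\varepsilon}(Y)+o(1)=o(1)$ uniformly on $E$. Hence $\mathbb E\langle N_p(Y),V(Y)\rangle\to0$.

On the other hand, $\operatorname{div}(pV)=0$, so Lemma 6 gives $\Pi_pV=0$. By (5),
$$\mathbb E\langle N_p(Y),V(Y)\rangle=\mathbb E\langle H_0\nabla\psi_0(Y),V(Y)\rangle\longrightarrow\tfrac34b\kappa^5>0.$$
This is a contradiction. ∎

## D Auxiliary results

The first lemma is the stability argument of Manole et al. (2024), with an extra term for a coupling that is not optimal.

**Lemma 5.** Let $\frac12I\preceq\nabla^2\varphi\preceq2I$, and let $U,W$ be square-integrable random vectors. Put $e=\|W-U\|^2-W_2^2(\operatorname{Law}U,\operatorname{Law}W)$. Then
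$$\|W-\nabla\varphi(U)\|^2\le4W_2^2\big(\operatorname{Law}W,\operatorname{Law}\nabla\varphi(U)\big)+2e.$$

*Proof.* The convex conjugate $\varphi^*$ satisfies the same Hessian bounds. Hence
$$\tfrac14|x-\nabla\varphi(u)|^2\le B(u,x):=\varphi(u)+\varphi^*(x)-\langle u,x\rangle\le|x-\nabla\varphi(u)|^2.\tag{8}$$
Let $W'$ have the law of $W$ and be optimally coupled with $\nabla\varphi(U)$. Then
$$\mathbb EB(U,W)-\mathbb EB(U,W')=\tfrac12\big(\|W-U\|^2-\|W'-U\|^2\big)\le e/2.$$
Apply the lower bound in (8) to $W$ and the upper bound to $W'$. ∎

The second lemma is the standard weighted Helmholtz decomposition.

**Lemma 6.** Let $p$ be a smooth positive probability density on $\mathbb R^d$, and let $\mathcal G$ be the space of gradient fields in $L^2(p;\mathbb R^d)$. Then $\mathcal G$ is the closure of $\{\nabla f:f\in C_c^\infty\}$. Its orthogonal complement is the closure of $\{j/p:j\in C_c^\infty,\ \operatorname{div}j=0\}$.

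*Proof.* A field is orthogonal to every such $j/p$ exactly when it is curl-free in the sense of distributions. On $\mathbb R^d$, this means that it equals $\nabla f$ for some $f\in H^1_{\rm loc}$. This shows that $\mathcal G$ is closed and proves the second assertion.

For the first assertion, truncate $f$ at heights $\pm k$. The gradients converge in $L^2(p)$ by dominated convergence. Next multiply by a smooth cutoff at radius $L$. The additional gradient term is at most $Ck/L$, and so vanishes as $L\to\infty$. Finally mollify, using that $p$ is bounded above and away from zero on compact sets. ∎
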